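# ON PRECOLLAPSIBILITY FOR DISTRIBUTIONS WITH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginals of hierarchical and undirected graphical models are studied for distributions having a joint density with respect to a product measure, on unrestricted standard Borel state spaces. It is shown that the class of marginals for $T$ of strictly positive $\mathcal C$-factorizable distributions determines, and is determined by, two hypergraphs over $T$: the induced one and the marginal one. A product formula for this class is given. The same two hypergraphs, formed from the cliques of a graph $G$, classify the marginals of $G$-Markovian distributions, zeros being allowed. In both cases the hidden variables can be taken countably valued, and the marginals form a model of the original kind only when the model is collapsible. An example shows that positivity cannot be dropped for hypergraphs.

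## 1. Introduction

Asmussen and Edwards [1] and Frydenberg [6] determined when a loglinear or graphical model over $N$ is *collapsible* onto $T\subset N$. This means that its marginals for $T$ form the model of the induced hypergraph $\mathcal C_T$ or of the induced subgraph $G_T$. Studený [11] found that, for finite but unrestricted state spaces, the marginals always form a model of the original kind, and called this *precollapsibility*. The marginals of Markovian distributions are described by a marginal graph $G^T$, and those of strictly positive factorizable distributions by a marginal hypergraph $\mathcal C^T$. Both of his proofs give a hidden variable one state for each configuration of its neighbours, and neither extends to densities of continuous variables.

In this paper we ask what the marginals are in the usual general framework of graphical models [7], that of densities with respect to product measures. It turns out that a marginal model then remembers both $\mathcal C_T$ and $\mathcal C^T$, and nothing else. A density $q$ is a marginal of a strictly positive $\mathcal C$-factorizable density iff

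$$q(x)=\prod_{L\in\mathcal C_T}f_L(x_L)\cdot\prod_{D\in\mathcal C^T}h_D(x_D),$$

where the $f_L$ are arbitrary strictly positive functions and every $h_D$ is a countable sum of strictly positive products of univariate functions (Theorem 4.1). Different pairs of hypergraphs give different classes (Theorem 4.2). Thus hypergraphs are precollapsible only where they are collapsible, and pairs of hypergraphs form their smallest precollapsible extension.

For undirected graphs no positivity is needed. Every marginal of a Markovian density can be obtained with countably valued hidden variables (Theorem 5.1). Inclusion between two marginal models is decided by comparing the two pairs formed from the cliques (Theorem 5.3). A smooth strictly positive density on a product of intervals is a marginal iff it factorizes with respect to the marginal hypergraph of the cliques (Theorem 5.2). So, unlike in the discrete case, zeros in the joint density give nothing new for such marginals.

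Section 6 contains counterexamples, and related work is compared in the final discussion.

## 2. Basic concepts

### 2.1. DISTRIBUTIONS WITH DENSITIES

A *distribution* over a nonempty finite set $N$ consists of standard Borel spaces $X_i$ with $\sigma$-finite measures $\mu_i$, $i\in N$, and of a probability density $p$ on $X_N=\prod_i X_i$ with respect to $\mu_N=\prod_i\mu_i$. Classes of distributions contain distributions on all such domains. All functions and sets are measurable, and relations between them are meant almost everywhere. A *potential* is a finite nonnegative function.

The *marginal* of $p$ for $\emptyset\ne T\subset N$ is $p^T=\int p\,d\mu_{N\setminus T}$, and $\mathcal L^T=\{p^T;\ p\in\mathcal L\}$. The nodes outside $T$ are called *hidden*.

Passing from $\mu_i$ to an equivalent measure multiplies $p$ by a strictly positive function of $x_i$ and affects none of the classes below. We therefore take the $\mu_i$ to be probability measures, or counting measures on countable spaces, as convenient.

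The *corners* of $(x,y)\in X_N\times X_N$ are the points $(x_J,y_{N\setminus J})$, $J\subset N$. For probability measures $\mu_i$, the Cauchy–Schwarz inequality applied to one coordinate at a time gives the well-known bound

$$(\mu_N\times\mu_N)\{(x,y);\ \text{all corners lie in }E\}\ \ge\ \mu_N(E)^{2^{|N|}}.\tag{1}$$

For a real function $F$ put $\Delta_SF(x,y)=\sum_{J\subset S}(-1)^{|S\setminus J|}F(x_J,y_{N\setminus J})$. This depends on $x$ only through $x_S$, and it vanishes if $F$ does not depend on some coordinate in $S$. By Möbius inversion,

$$F(x)=\sum_{S\subset N}\Delta_SF(x,y).\tag{2}$$

### 2.2. HYPERGRAPHS

A *hypergraph* over $N$ is a system of pairwise incomparable sets with union $N$. The hypergraph of singletons is denoted by $\mathcal I$. A hypergraph *covers* the subsets of its members, and $\mathcal A\le\mathcal B$ means that $\mathcal B$ covers every member of $\mathcal A$.

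A potential is *$\mathcal C$-factorizable* if it is a product of potentials $f_L(x_L)$, $L\in\mathcal C$. The class of strictly positive $\mathcal C$-factorizable distributions is $\mathcal F_+(\mathcal C)$.

The *induced* hypergraph $\mathcal C_T$ consists of the maximal sets among $L\cap T$, $L\in\mathcal C$. Call two nodes adjacent if they lie in a common member of $\mathcal C$. The connected components of $N\setminus T$ are the *hidden components*. The *boundary* $\partial H$ of such a component $H$ is the set of nodes of $T$ adjacent to a node of $H$. The *marginal* hypergraph $\mathcal C^T$ consists of the maximal sets among the boundaries and the members of $\mathcal C$ contained in $T$.

One has $\mathcal C_T\le\mathcal C^T$. Both operations can be performed in stages: $(\mathcal C_S)_T=\mathcal C_T$ and $(\mathcal C^S)^T=\mathcal C^T$ for $T\subset S$ (see [11]).

### 2.3. UNDIRECTED GRAPHS

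Let $G$ be an undirected graph over $N$. A potential is *$G$-Markovian* if it can be written as $f(x_{A\cup C})\,g(x_{B\cup C})$ whenever $(A,B,C)$ is a partition of $N$ with no line between $A$ and $B$. For a density this says $A\perp\!\!\!\perp B\mid C$ for all such partitions, which is the global Markov property [7]. The class of $G$-Markovian distributions is $\mathcal M(G)$, and $\mathcal M_+(G)$ is its strictly positive part.

Let $\mathcal C(G)$ be the hypergraph of cliques. Then $\mathcal C(G)_T=\mathcal C(G_T)$, and $G^T$ arises from $G_T$ by making every boundary complete. By the Hammersley–Clifford theorem, $\mathcal M_+(G)=\mathcal F_+(\mathcal C(G))$; the almost-everywhere version is contained in the proof of Lemma 5.1.

## 3. Semicontinuity with respect to a hypergraph

Let $\mathcal A$ be a hypergraph. An *$\mathcal A$-box* is a set $\bigcap_{L\in\mathcal A}\{x;\ x_L\in E_L\}$, and $\mathcal I$-boxes are called *rectangles*. Finite disjoint unions of $\mathcal A$-boxes form an algebra. A *step function* is a finite linear combination of indicators of boxes.

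A set is *$\mathcal A$-open* if it is, up to a null set, a countable union of $\mathcal A$-boxes; these can be taken disjoint. A function $f$ with values in $[0,\infty]$ is *$\mathcal A$-semicontinuous* if $\{f>s\}$ is $\mathcal A$-open for every $s\ge0$. It is then $\mathcal B$-semicontinuous for every $\mathcal B\ge\mathcal A$.

**LEMMA 3.1** *A function is $\mathcal A$-semicontinuous iff it has the form $\sum_{k\ge1}c_k1_{B_k}$ with $c_k\ge0$ and $\mathcal A$-boxes $B_k$. Such functions are closed under countable sums and finite products, and they include all $\mathcal A$-factorizable potentials.*

*Proof.* A semicontinuous function is the supremum of countably many functions $s1_B$ with rational $s$. Hence it is an increasing limit of nonnegative step functions. The successive differences are nonnegative combinations of indicators of disjoint boxes, which gives the series. Conversely, if the partial sums $s_n$ increase to $f$, then $\{f>s\}=\bigcup_n\{s_n>s\}$ is open.

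The series form is preserved by countable sums and finite products. Every potential of $x_L$, $L\in\mathcal A$, is clearly semicontinuous. □

**LEMMA 3.2** *If $f$ is $\mathcal A$-semicontinuous, then $\int f\,d\mu_{N\setminus T}$ is $\mathcal A_T$-semicontinuous.*

*Proof.* By Lemma 3.1 we may suppose that $f$ is the indicator of a box with sides $E_L$. Let $g$ be its integral.

The side $E_L$ assigns to each $x_{L\cap T}$ a section, regarded as a subset of $X_{N\setminus T}$. This is a measurable map into the separable space $L^1(\mu_{N\setminus T})$. So for every $n$ there is a countable partition of $X_{L\cap T}$ such that two sections belonging to the same part differ by a set of measure at most $1/n$.

Intersecting these partitions, we split $X_T$ into countably many $\mathcal A_T$-boxes, on each of which $g$ oscillates by at most $|\mathcal A|/n$. For large $n$, a point with $g>s$ lies in such a box contained in $\{g>s\}$. □

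A *latent class potential* on $D$ is a potential of the form

$$h(x_D)=\sum_k\prod_{i\in D}u_{k,i}(x_i),$$

where the sum is finite or countable and all $u_{k,i}$ are strictly positive. Such potentials are closed under products, and they remain latent class potentials when $D$ is enlarged.

**LEMMA 3.3** *A potential $h$ is a latent class potential iff it is $\mathcal I$-semicontinuous and $h\ge u$ for some strictly positive $\mathcal I$-factorizable $u$.*

*Proof.* Necessity follows from Lemma 3.1. For sufficiency, the function $h/u-1/2$ is $\mathcal I$-semicontinuous. Therefore

$$h/u=\sum_{k\ge1}\bigl(2^{-k-1}+c_k1_{B_k}\bigr)$$

with rectangles $B_k$. Each summand is a strictly positive function $R(y)$ of the indicators $y_i\in\{0,1\}$ of the sides of $B_k$.

It remains to write $R$ as a finite sum of strictly positive products, which is the binary case of [11, Lemma 4.1]. The matrix $K_\delta(y,z)=\prod_i\delta^{|y_i-z_i|}$ tends to the identity as $\delta\to0$. So $\alpha=K_\delta^{-1}R$ is strictly positive for small $\delta>0$, and $R(y)=\sum_z\alpha(z)\prod_i\delta^{|y_i-z_i|}$. □

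The next lemma is the key step. It says that a mixture of positive factorizable potentials is a *single* factorizable potential times a mixture of products.

**LEMMA 3.4** *Let $f$ be an $\mathcal A$-semicontinuous potential, and let $f\ge g$ for a strictly positive $\mathcal A$-factorizable $g$. Then $f=g'h$, where $g'$ is strictly positive and $\mathcal A$-factorizable and $h$ is a latent class potential.*

*Proof.* The function $F=\log(f/g)\ge0$ is $\mathcal A$-semicontinuous. Write $F=\sum_kc_k1_{B_k}$, where the box $B_k$ has sides $E_{k,L}$. For $n\ge1$ choose finite unions of rectangles $E^n_{k,L}\subset X_L$ with

$$\mu_L(E^n_{k,L}\,\triangle\,E_{k,L})\le 2^{-k-n}/(1+c_k).$$

Let $B^n_k$ be the box with sides $E^n_{k,L}$. By the Borel–Cantelli lemma, $1_{B^n_k}\to1_{B_k}$ almost everywhere.

Let $d^n_{k,L}$ be the indicator of $E^{n+1}_{k,L}\triangle E^n_{k,L}$, and put $V_L=\sum_{k,n}c_kd^n_{k,L}$. This function depends only on $x_L$ and is integrable, hence finite. Telescoping gives

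$$F+\sum_LV_L=\sum_kc_k\Bigl[1_{B^1_k}+\sum_n\Bigl(1_{B^{n+1}_k}-1_{B^n_k}+\sum_Ld^n_{k,L}\Bigr)\Bigr].$$

Every expression in round brackets is a step function built from rectangles. It is nonnegative, because a point can leave the box only by leaving one of its sides. So the left-hand side is finite and $\mathcal I$-semicontinuous.

Its exponential $h\ge1$ is a latent class potential by Lemma 3.3, and $f=g\prod_Le^{-V_L}\cdot h$. □

Fix a closed nowhere dense set $K\subset\mathbb R/\mathbb Z$ of positive measure. In $(0,1)^N$ with Lebesgue measure, put $K_L=\{x;\ \sum_{i\in L}x_i\in K \bmod 1\}$. This set has positive measure for every nonempty $L$.

**LEMMA 3.5** *If $\mathcal A$ does not cover $L$, then $K_L$ is not $\mathcal A$-open.*

*Proof.* Otherwise $K_L$ contains, up to a null set, an $\mathcal A$-box of positive measure. Fix the coordinates outside $L$ by Fubini's theorem. We obtain a set $B\subset(\mathbb R/\mathbb Z)^L$ of positive measure, almost contained in $K_L$, of the form $B=\bigcap_{i\in L}E_i$, where $E_i$ does not depend on $x_i$.

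Let $\nu$ be Haar measure on the subgroup $\{\sum_i x_i=0\}$, let $e_j$ be a coordinate vector, and put

$$\psi(t)=\int\prod_{i\in L}1_{E_i}(x+te_j)\,d\nu(x).$$

Deleting any one coordinate maps $\nu$ to Lebesgue measure. Since translation is continuous in $L^1$, each factor depends continuously on $t$ in $L^1(\nu)$. Hence $\psi$ is continuous.

But $\psi$ vanishes almost everywhere on the dense open complement of $K$, so $\psi=0$. This is impossible, since $\int\psi$ is the measure of $B$. □

## 4. Precollapsibility for pairs of hypergraphs

By a *pair* over $N$ we mean two hypergraphs $\mathcal A\le\mathcal B$ over $N$. Its model $\mathcal F_+(\mathcal A,\mathcal B)$ is the class of distributions

$$p=\prod_{L\in\mathcal A}f_L(x_L)\cdot\prod_{D\in\mathcal B}h_D(x_D),\tag{3}$$

where the $f_L$ are strictly positive potentials and the $h_D$ are latent class potentials. Factors on smaller sets can be absorbed into these. Clearly $\mathcal F_+(\mathcal C,\mathcal C)=\mathcal F_+(\mathcal C)$.

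**THEOREM 4.1** *For every pair over $N$ and every $\emptyset\ne T\subset N$,*

$$\mathcal F_+(\mathcal A,\mathcal B)^T=\mathcal F_+(\mathcal A_T,\mathcal B^T).$$

*In particular, $\mathcal F_+(\mathcal C)^T=\mathcal F_+(\mathcal C_T,\mathcal C^T)$. Every marginal can be obtained with countable hidden state spaces.*

*Proof.* All the operations can be performed in stages, so let $T=N\setminus\{w\}$. Let $Z$ be the boundary of $\{w\}$ in $\mathcal B$. Then $\mathcal B^T$ consists of the maximal sets among $Z$ and the members of $\mathcal B$ not containing $w$.

Take $p$ as in (3), and let $r$ be the product of the factors whose sets contain $w$. Since $\mathcal A\le\mathcal B$, this is a potential on $X_{Z\cup\{w\}}$. Put $\mathcal A'=\mathcal A_{Z\cup\{w\}}$. Then $r$ is $\mathcal A'$-semicontinuous, and $r\ge\prod_{L\in\mathcal A'}g_L$ with strictly positive $g_L$.

The marginal $p^T$ is $f=\int r\,d\mu_w$ times the remaining factors, so $f$ is finite. If $Z=\emptyset$, then $f$ is constant. Otherwise $f$ is $\mathcal A_Z$-semicontinuous by Lemma 3.2. Let $m_L(x_{L\setminus\{w\}})$ be the largest of the numbers $1/n$ for which

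$$\mu_w\{x_w;\ g_L<1/n\}\le 1/(2|\mathcal A'|).$$

All the inequalities $g_L\ge m_L$ hold simultaneously on a set of $\mu_w$-measure at least $1/2$. Hence $f\ge\frac12\prod_Lm_L$. By Lemma 3.4, $f$ is a strictly positive $\mathcal A_Z$-factorizable potential times a latent class potential on $Z$. Thus $p^T\in\mathcal F_+(\mathcal A_T,\mathcal B^T)$.

Conversely, take $q\in\mathcal F_+(\mathcal A_T,\mathcal B^T)$. All its factors are admissible in (3), except possibly one, $h_Z=\sum_k\prod_{i\in Z}u_{k,i}$. If there is no such factor, let $X_w$ be a single point. Otherwise let $X_w$ be the set of indices $k$ with counting measure, and replace $h_Z$ by $\prod_{i\in Z}v_i$, where $v_i(x_i,k)=u_{k,i}(x_i)$. The resulting density has marginal $q$.

Since $\mathcal B$ covers $\{i,w\}$, it remains to see that $v_i$ is a latent class potential. It is $\mathcal I$-semicontinuous because $X_w$ is countable. Choose $c_k>0$ with $\mu_i\{u_{k,i}<c_k\}\le2^{-k}$. By the Borel–Cantelli lemma, $u=\inf_ku_{k,i}/c_k$ is strictly positive. Now $v_i(x_i,k)\ge c_ku(x_i)$, and Lemma 3.3 applies. □

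**THEOREM 4.2** *For two pairs over $T$, one has $\mathcal F_+(\mathcal A,\mathcal B)\subset\mathcal F_+(\mathcal A',\mathcal B')$ iff $\mathcal A\le\mathcal A'$ and $\mathcal B\le\mathcal B'$. Every pair over $T$ equals $(\mathcal C_T,\mathcal C^T)$ for some hypergraph $\mathcal C$ over a superset of $T$.*

*Proof.* Sufficiency is clear. For necessity, consider on $(0,1)^T$ the densities

$$a_L\propto1+1_{K_L}\quad(L\in\mathcal A),\qquad b_D\propto\exp\Bigl(\prod_{i\in D}x_i\Bigr)\quad(D\in\mathcal B).\tag{4}$$

They belong to $\mathcal F_+(\mathcal A,\mathcal B)$; for $b_D$ use Lemma 3.3. Every member of $\mathcal F_+(\mathcal A',\mathcal B')$ is $\mathcal A'$-semicontinuous and $\mathcal B'$-factorizable.

If $a_L$ is $\mathcal A'$-semicontinuous, then $\mathcal A'$ covers $L$ by Lemma 3.5. If $b_D$ is $\mathcal B'$-factorizable, then $\mathcal B'$ covers $D$, because $\Delta_D\log b_D=\prod_{i\in D}(x_i-y_i)$ is almost everywhere nonzero.

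For the last claim, take a new node $w_D$ for each $D\in\mathcal B$. Let $\mathcal C$ consist of the maximal sets among the members of $\mathcal A$ and the sets $\{w_D,i\}$, $i\in D$. □

So the pairs correspond one-to-one to the marginal models of hypergraphs.

**COROLLARY 4.1** *The class $\mathcal F_+(\mathcal C)^T$ equals $\mathcal F_+(\mathcal B)$ for some hypergraph $\mathcal B$ iff $\mathcal C_T=\mathcal C^T$.*

*Proof.* By the two theorems, the equality holds iff $(\mathcal C_T,\mathcal C^T)=(\mathcal B,\mathcal B)$. □

**COROLLARY 4.2** *A continuous and everywhere positive density $q$ on a product of open intervals belongs to $\mathcal F_+(\mathcal C)^T$ iff it is $\mathcal C^T$-factorizable.*

*Proof.* Necessity follows from Theorem 4.1. Suppose $q$ is $\mathcal C^T$-factorizable and $\mathcal C^T$ does not cover $S$. Then $\Delta_S\log q$ vanishes almost everywhere, hence everywhere. By (2), the factors of $q$ can be taken continuous and positive.

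Such a factor $g$ is $\mathcal I$-semicontinuous. Exhaust each $X_i$ by increasing compact intervals $J_{i,n}$, and let $m_n$ be the minimum of $\min(g,1)$ on $\prod_iJ_{i,n}$. Put $u_i(x_i)=m_n$ for the least $n$ with $x_i\in J_{i,n}$. Then $g\ge\prod_iu_i$, so $g$ is a latent class potential by Lemma 3.3. Theorem 4.1 completes the proof. □

## 5. Precollapsibility for undirected graphs

In this section $G$ is a graph over $N$ and $\mathcal C=\mathcal C(G)$. A Markovian density with zeros need not factorize, but it does so piecewise. For a potential $f$, let $f^-$ equal $1/f$ where $f>0$, and $0$ elsewhere.

**LEMMA 5.1** *If $p$ is a $G$-Markovian potential, then $\{p>0\}$ is a disjoint union of countably many $\mathcal C$-boxes $B_n$ such that each $p1_{B_n}$ is $\mathcal C$-factorizable. Consequently, both $p$ and $p^-$ are $\mathcal C$-semicontinuous.*

*Proof.* Write $p_A=p(x_A,y_{N\setminus A})$. For almost all $(x,y)$,

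$$p_A\cdot p_{A\setminus\{u,v\}}=p_{A\setminus\{u\}}\cdot p_{A\setminus\{v\}}\quad\text{whenever }u,v\in A\text{ are distinct and nonadjacent}.\tag{5}$$

Call $y$ *good* if (5) holds for almost all $x$. For a good $y$, consider the $\mathcal C$-box

$$B^y=\{x;\ p_J>0\text{ for all complete }J,\text{ including }J=\emptyset\}.$$

For complete $S$ put $\phi_S=\prod_{J\subset S}p_J^{(-1)^{|S\setminus J|}}$, which is a function of $x_S$.

We claim that on $B^y$ one has $p_A=\prod\phi_S>0$, the product being over all complete $S\subset A$. For complete $A$ this is Möbius inversion. Otherwise it follows from (5) by induction on $|A|$, since no complete set contains both $u$ and $v$. Taking $A=N$, we see that $B^y\subset\{p>0\}$ and that $p1_{B^y}$ is $\mathcal C$-factorizable.

Choose countably many good $y$ so that the union $U$ of their boxes has the largest possible measure. Suppose $E=\{p>0\}\setminus U$ has positive measure. By (1) there is a good $y$ for which the points $x$ with all corners of $(x,y)$ in $E$ form a set of positive measure. These points lie in $B^y\setminus U$, contrary to maximality.

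So $U=\{p>0\}$, and it remains to split $U$ into disjoint boxes, each contained in some $B^y$. The last claim follows from Lemma 3.1, because each $p^-1_{B_n}$ is factorizable too. □

**THEOREM 5.1** *Every member of $\mathcal M(G)^T$ is the marginal of a $G$-Markovian distribution whose hidden state spaces are countable.*

*Proof.* It suffices to replace one hidden variable by a countable one without changing the joint distribution of all the others. So let $T=N\setminus\{w\}$, $p\in\mathcal M(G)$ and $q=p^T$. Let $Z$ be the set of neighbours of $w$. If $Z=\emptyset$, a one-point space will do.

Otherwise put $r=p^Z$. By the Markov property,

$$p(x,t)=q(x)\,k_t(x_Z),\qquad x\in X_T,\ t\in X_w,$$

where $k_t$ is the conditional density of $w$, set to zero where $r=0$. Let $\mathcal K$ be the class of potentials $k$ on $X_Z$ for which $qk$ is $G_T$-Markovian. It contains $k_t$ for almost all $t$, and it is closed under multiplication by $\mathcal C_Z$-factorizable potentials. We show that $1_{\{r>0\}}$ is a countable sum of members of $\mathcal K$.

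Fix $t$ with $k_t\in\mathcal K$. By Lemmas 5.1 and 3.2, $q$ is $\mathcal C_T$-semicontinuous. So is $(qk_t)^-$, by Lemma 5.1 applied to $G_T$. Their product is $1_{\{q>0\}}k_t^-$. Hence $\{q>0\}\cap\{k_t^->s\}$ is $\mathcal C_T$-open for every $s\ge0$.

Integrate the indicator of this set over $X_{T\setminus Z}$. The integral is positive exactly on $\{k_t^->s\}$, so this set is $\mathcal C_Z$-open by Lemma 3.2. Thus $k_t^-$ is $\mathcal C_Z$-semicontinuous, and $R_t=\{k_t>0\}$ is $\mathcal C_Z$-open. For every $\mathcal C_Z$-box $B\subset R_t$, Lemma 3.1 gives

$$1_B=k_t\cdot(1_Bk_t^-)=\sum_nc_n\,k_t1_{B_n},$$

and this is a countable sum of members of $\mathcal K$.

Since $\int k_t\,d\mu_w(t)=1$ on $\{r>0\}$, a countable union of such sets $R_t$ with the largest possible measure equals $\{r>0\}$. Therefore $\{r>0\}$ is a countable disjoint union of boxes $B$ as above. We obtain $1_{\{r>0\}}=\sum_nk'_n$ with $k'_n\in\mathcal K$.

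Put $p'(x,n)=q(x)k'_n(x_Z)$. Its marginal for $T$ is $q$. Let $(A,B,C)$ be a partition of $N$ with no line between $A$ and $B$. If $w\in C$, the required factorization of $p'$ holds because $k'_n\in\mathcal K$. If $w\in A$, then $Z\subset A\cup C$. Also $A\setminus\{w\}\perp\!\!\!\perp B\mid C$ holds for $q$, so $q$ has a factorization into which $k'_n$ can be absorbed. The case $w\in B$ is symmetric. Hence $p'\in\mathcal M(G)$. □

**THEOREM 5.2** *Let $q$ be an everywhere positive density of class $C^{|T|}$ on a product $X_T$ of open intervals. The following conditions are equivalent:*

(a) $q\in\mathcal M(G)^T$;

(b) $q\in\mathcal M_+(G)^T$;

(c) *$q$ is $\mathcal C^T$-factorizable.*

*Proof.* Corollary 4.2 gives (c)⇒(b), and (b)⇒(a) is trivial.

Assume (a), and let $q=p^T$ with countable hidden state spaces. By the Markov property,

$$p(x,t)=q(x)\prod_Hk_H(t_H\mid x_{\partial H}),$$

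where $H$ runs over the hidden components. For each $t$ the potential $p(\cdot,t)$ is $G_T$-Markovian. Apply Lemma 5.1 to it and divide by the factors $k_H$. After removing null sets, we obtain countably many sets which cover almost all of $X_T$, and on each of which $q$ agrees everywhere with a $\mathcal C^T$-factorizable potential.

Suppose that $\mathcal C^T$ does not cover $S$, and that the mixed derivative $\partial_S\log q$ is not identically zero. Then it has a constant nonzero sign on some product $O$ of open intervals. One of our sets, say $B$, meets $O$ in positive measure. By (1) there is $(x,y)$ with all corners in $B\cap O$ and $x_i\ne y_i$ for all $i$.

The factorization on $B$ gives $\Delta_S\log q(x,y)=0$. But up to sign this number is the integral of $\partial_S\log q$ over a nondegenerate $|S|$-dimensional rectangle in $O$, which is a contradiction.

So $\Delta_S\log q\equiv0$ for all uncovered $S$, and (2) gives (c). □

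**THEOREM 5.3** *Let $G$ and $G'$ be graphs over $N$ and $N'$, with clique hypergraphs $\mathcal C$ and $\mathcal C'$, and let $\emptyset\ne T\subset N\cap N'$. The following conditions are equivalent:*

(a) $\mathcal M(G)^T\subset\mathcal M(G')^T$;

(b) $\mathcal M_+(G)^T\subset\mathcal M_+(G')^T$;

(c) *$\mathcal C_T\le\mathcal C'_T$ and $\mathcal C^T\le(\mathcal C')^T$.*

*Proof.* The equivalence of (b) and (c) follows from Theorems 4.1 and 4.2.

Assume (a). The densities (4) formed for the pair $(\mathcal C_T,\mathcal C^T)$ belong to $\mathcal M(G)^T$, and hence to $\mathcal M(G')^T$. Each $a_L$ is then $\mathcal C'_T$-semicontinuous by Lemmas 5.1 and 3.2. Each $b_D$ is $(\mathcal C')^T$-factorizable by Theorem 5.2. Now (c) follows as in the proof of Theorem 4.2.

Assume (c), and let $\xi$ be a $G$-Markovian random vector with a density. By Theorem 5.1 we may suppose that its hidden coordinates are countably valued.

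Let $H$ be a hidden component of $G$. If $\partial H\subset\partial H'$ for some hidden component $H'$ of $G'$, *assign* $H$ to one such $H'$. Otherwise $\partial H$ is complete in $G'_T$ by (c), and $H$ remains unassigned.

Define $\xi'$ over $N'$ by $\xi'_T=\xi_T$, and let every node of $H'$ carry the same value, namely the tuple of all $\xi_H$ with $H$ assigned to $H'$. These values are countably many, so $\xi'$ has a density. We show that $\xi'$ is $G'$-Markovian.

Let $(A',B',C')$ be a partition of $N'$ with no line of $G'$ between $A'$ and $B'$. Define a partition $(A,B,C)$ of $N$ which agrees with it on $T$ and places each $H$ as follows.

- If $H$ is assigned to a component $H'$ that meets $C'$, put $H$ into $C$.
- If $H$ is assigned to a component $H'$ that misses $C'$, then $H'$, being connected, lies in $A'$ or in $B'$. Put $H$ into $A$ or $B$ accordingly.
- If $H$ is unassigned, the complete set $\partial H$ misses $B'$ or $A'$. Put $H$ into $A$ if $\partial H$ misses $B'$, and into $B$ otherwise.

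No line of $G$ joins $A$ to $B$. Within $T$ this holds because $G_T$ is a subgraph of $G'_T$. For lines between $H$ and $\partial H$ it holds by the placement of $H$. Hence $\xi_A\perp\!\!\!\perp\xi_B\mid\xi_C$.

The vectors $\xi'_{C'}$ and $\xi_C$ determine each other. Moreover, $\xi'_{A'}$ is a function of $\xi_{A\cup C}$, and $\xi'_{B'}$ is a function of $\xi_{B\cup C}$. Therefore $\xi'_{A'}\perp\!\!\!\perp\xi'_{B'}\mid\xi'_{C'}$. □

Let $U$ be a graph over $T$ and let $\mathcal B\ge\mathcal C(U)$. For each $D\in\mathcal B$ add to $U$ a new node joined to all nodes of $D$. Denote by $\mathcal M(U,\mathcal B)$ the class of marginals for $T$ of the distributions Markovian with respect to this graph. The cliques of this graph have induced hypergraph $\mathcal C(U)$ and marginal hypergraph $\mathcal B$. So Theorem 5.3 yields the following.

**COROLLARY 5.1** *One has $\mathcal M(G)^T=\mathcal M(G_T,\mathcal C^T)$, and $\mathcal M(U,\mathcal B)^S=\mathcal M(U_S,\mathcal B^S)$ for $\emptyset\ne S\subset T$. Different couples $(U,\mathcal B)$ give different classes. The class $\mathcal M(G)^T$ equals $\mathcal M(U)$ for some graph $U$ iff $G^T=G_T$.*

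*Remark* A state $k$ of a countable hidden variable can be replaced by the interval $[k,k+1)$, with the density constant along it. So the classes of marginals do not change if the hidden variables are required to range over real intervals with Lebesgue measure.

## 6. Counterexamples

*Example 6.1* The failure of precollapsibility is not confined to irregular densities. As in [11, Example 5.1], let $G$ be the cycle $1-2-3-4-1$ and let $T=\{1,2,3\}$. Then $G^T$ is complete, so every distribution over $T$ with finite state spaces is a marginal of a $G$-Markovian one. However, $\mathcal C^T=\{\{1,2\},\{2,3\},\{1,3\}\}$. By Theorem 5.2, the density proportional to $e^{x_1x_2x_3}$ on $(0,1)^3$ is not a marginal of any $G$-Markovian density, with or without zeros.

*Example 6.2* For factorizable densities with zeros, the pair does not determine the marginals. Let $T=\{1,2,3\}$ and

$$\mathcal C=\{\{1,2,4\},\{3,4\}\},\qquad\mathcal C'=\{\{1,2\},\{1,4\},\{2,4\},\{3,4\}\}.$$

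Both have induced hypergraph $\{\{1,2\},\{3\}\}$ and marginal hypergraph $\{T\}$. Let $(x_1,x_2)$ be uniform on $(0,1)^2$, and let $x_3$ be the indicator of $K_{\{1,2\}}$. Putting $x_4=x_3$ shows that the resulting density $q$ is a marginal of a $\mathcal C$-factorizable one.

If $q$ were a marginal of a $\mathcal C'$-factorizable density, Lemma 3.2 would give $q=f(x_1,x_2)h$ with $h$ $\mathcal I$-semicontinuous. Here $f>0$, so $\{q>0\}$ would be $\mathcal I$-open. So would its section $K_{\{1,2\}}$ at $x_3=1$, contrary to Lemma 3.5.

*Example 6.3* A member of $\mathcal F_+(\mathcal A,\mathcal B)$ is $\mathcal B$-factorizable and is a countable sum of strictly positive $\mathcal A$-factorizable potentials. These two conditions together cannot replace formula (3).

Take binary $x_1,x_2,x_3$ and $z=(x_4,x_5)\in(0,1)^2$. Let $\mathcal A=\mathcal I$, and let $\mathcal B$ consist of the sets $\{i,j,4,5\}$, $1\le i<j\le3$. Let $O$ be the open complement of $K_{\{4,5\}}$, and put

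$$q\propto\exp\bigl(1_O(z)\cdot[x_1=x_2=x_3]\bigr),$$

where square brackets denote indicators. This is a latent class potential by Lemma 3.3. It is $\mathcal B$-factorizable, since

$$2[x_1=x_2=x_3]=[x_1=x_2]+[x_2=x_3]+[x_1=x_3]-1.$$

Suppose $q=\prod_{i<j}h_{ij}(x_i,x_j,z)$ with latent class potentials $h_{ij}$. For a nonconstant triple $(x_1,x_2,x_3)$ the product does not depend on $z$. The reciprocal of each factor is then proportional to the product of the other two, so it is $\mathcal I$-semicontinuous in $z$.

Every value of $(x_i,x_j)$ occurs in a nonconstant triple. Hence $1/q(0,0,0,z)$ is $\mathcal I$-semicontinuous. This makes $K_{\{4,5\}}$ an $\mathcal I$-open set, again contrary to Lemma 3.5.

## 7. Discussion

The closest earlier results are the two theorems of [11]. When the state spaces in $T$ are finite, every strictly positive potential is a latent class potential with finitely many terms. Formula (3) then loses its dependence on $\mathcal A$, and Theorem 4.1 reduces to Studený's theorem for hypergraphs. Castillo, Ferrándiz and Sanmartín [3] construct marginal graphs and hypergraphs according to which a marginal factorizes; the question here is which densities actually occur. Montúfar and Rauh [10] study marginals of hierarchical models with finite hidden state spaces. The idea of enlarging a class of graphs until it is closed under marginalization was carried out for Bayesian networks by Evans [5].

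Li and El Gamal [8] construct a countable variable that makes given continuous variables independent, under regularity assumptions on the density, and they bound its entropy. Theorem 5.1 gives no entropy bound. It applies, however, to every graph and to every density that has a Markovian extension with a density at all.

Several tools are adapted from elsewhere. For two variables, the $\mathcal I$-open sets are, up to null sets, the $\omega$-open sets of Erdos, Katavolos and Shulman [4] and the virtually open sets of Vershik, Zatitskiy and Petrov [12]. The case $|L|=2$ of Lemma 3.5 is Steinhaus's classical argument; compare [12, Proposition 5]. Comparing points through their sections, as in Lemma 3.2, is familiar from the theory of graphons [9]. The induction in Lemma 5.1 is the usual proof of the Hammersley–Clifford theorem [7], carried out with a varying reference point. For the description of smooth hierarchical models by mixed derivatives see [2]. I have not found Lemma 3.4, the description and classification of marginals by pairs, or Theorems 5.1–5.3 in the literature.

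Two questions are left open. The classes $\mathcal M(U,\mathcal B)$ are classified above, but an explicit criterion for membership is given only for smooth positive densities. Also, Example 6.2 shows that factorizable densities with zeros require a finer object than a pair, and it would be interesting to identify it.
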